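\documentclass[letterpaper, 10 pt, onecolumn]{ieeeconf}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\qs}{q_{\rm s}}
\newcommand{\qu}{q_{\rm u}}
\newcommand{\odds}{\operatorname{odds}}

\title{\LARGE\bf The Limits of All-or-Nothing Warnings in Vehicle-to-Vehicle Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vehicle-to-Vehicle (V2V) warnings change how carefully people drive, and hence how often there is an accident to report.
In the model of Gould and Brown, an administrator chooses how often detected hazards are displayed, and accidents are minimized by displaying them always or never.
We determine how far this conclusion can be improved.
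In their model, where all drivers have the same accident cost $r>1$, adding false alarms can beat every display probability in both accident probability and social cost by a factor approaching $\rho(r)=(r+2+\sqrt{r^2+4r})/2$, and no signaling policy gains more.
The sharp bound on the factor by which displaying more warnings raises social cost is $\rho(1/r)$, which is below the square of the golden ratio.
When accident costs have a continuous or finitely supported distribution, the all-or-nothing rule holds on every road exactly when drivers' caution thresholds are unimodal.
If costs are known only to lie within a factor $\kappa$ of each other, the best fixed list of $k\ge2$ display probabilities loses a worst-case factor of exactly $\kappa^{1/(k-1)}$ in accident probability against the best display probability.
Under the revised consistency equation of Liu, Brown, and Paarporn, the rule fails on some road for every population of non-identical drivers, and the sharp bound on the safety gain from broadcast policies is $2$.
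\end{abstract}

\section{Introduction}
A safety technology is used by people who adapt to it.
Drivers who trust their cars to announce hazards will take a quiet dashboard as evidence that the road is clear, and may drive with less care than they did before.
The designer of a warning system must therefore decide what drivers should be told, and needs to know how much is lost by keeping that decision simple.

It is well established that giving travelers more information can make them worse off~\cite{acemoglu}.
The theory of \emph{Bayesian persuasion}~\cite{kg} studies what a sender should reveal, and Nachbar and Xu~\cite{nx} bound the advantage of richer classes of signaling policies over simpler ones.
In that work, the distribution of the hidden state is fixed in advance.

Gould and Brown~\cite{gb} introduced a model of vehicle-to-vehicle (V2V) warnings in which this distribution is endogenous: the probability of an accident depends on the mass of reckless drivers.
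Their administrator displays each detected hazard with probability $\beta$.
Their main theorem is an \emph{all-or-nothing rule}, stating that $\beta=0$ or $\beta=1$ always minimizes accident probability.
They also give numerical examples in which social cost rises with $\beta$, and they leave more expressive policies to future work.
Liu, Brown, and Paarporn~\cite{lbp} recently revised the equation linking behavior to risk, and proved the same rule for the revised model without false positives.
Both papers assume identical drivers and optimize only over $\beta$.

This leaves two questions.
How much better can an unrestricted policy be, and for which drivers does the all-or-nothing rule remain true?

In this paper, we give sharp answers to both.
In the model of~\cite{gb}, the supremum of the gain from an unrestricted policy is the larger root $\rho(r)$ of $\rho+1/\rho=r+2$, for accident probability and social cost alike (Theorem~\ref{thm:rho}).
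A symmetry of the model exchanges added warnings with withheld ones, and shows that the supremum of the social cost paradox is $\rho(1/r)$ (Theorem~\ref{thm:cost}).
The extremal examples use steep accident curves.
For concave curves, or for broadcast policies in the model of~\cite{lbp}, the sharp bound on the gain in accident probability is $2$ (Proposition~\ref{prop:two}).
We then let accident costs differ among drivers.
Theorem~\ref{thm:unimodal} identifies the populations that obey the all-or-nothing rule in each model, and Theorem~\ref{thm:list} gives the exact loss, in the model of~\cite{gb}, of any attempt to repair the rule with a longer list of candidates.

Two of our ingredients come from persuasion with a fixed prior.
Diluting a warning until its recipient is indifferent is the construction of Kamenica and Gentzkow~\cite{kg}.
Unimodality is known to govern the form of optimal signals: Kolotilin, Mylovanov, and Zapechelnyuk~\cite{kmz} show that upper censorship is optimal for every prior exactly when the sender's marginal utility is quasi-concave, and Gitmez and Molavi~\cite{gm} use related conditions for a heterogeneous audience.
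Theorem~\ref{thm:unimodal} is an analogue for a sender who can only withhold warnings and whose prior is set in equilibrium.

\section{Model and Performance Metrics}

\subsection{Game Setup}
Each member of a unit mass of drivers is either careful or reckless.
A careful driver pays $1$ if there is no accident, and a reckless driver pays her \emph{accident cost} $r$ if there is one.
All other costs are zero.
She therefore prefers care when her belief in an accident exceeds the \emph{threshold} $\tau=1/(1+r)$.
With $\odds(q):=q/(1-q)$, this happens when her belief has odds greater than $1/r$.

A \emph{population} is a distribution of accident costs on an interval $[r_-,r_+]$.
We write $F$ for the right-continuous distribution function of its thresholds, viewed on $[0,1]$.
Drivers are \emph{identical} if they all have the same cost, as in~\cite{gb,lbp}.
Our theorems assume $r_->1$, as those papers do.
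The definitions and results of this section hold for any $r_->0$, which we will use in a symmetry argument.

A \emph{road} is a tuple $(y,t,f,p)$.
A fraction $y\in(0,1]$ of the drivers, chosen independently of their costs, have V2V technology.
The network reports a detection with probability $t$ if there is an accident and with probability $f$ otherwise, where $0\le f<t\le1$.
The \emph{accident curve} $p:[0,1]\to[0,1]$ is continuous and strictly increasing.

A \emph{policy} $\pi$ draws a message from a finite set, using one distribution after a detection and another otherwise, and broadcasts it to all V2V drivers.
Let $a_m$ and $b_m$ be the probabilities of message $m$ with and without an accident, discarding messages for which both vanish.
If the accident probability is $z\in(0,1)$, the probability of $m$ and the posterior it induces are
\[
w_m(z)=za_m+(1-z)b_m,\qquad q_m(z)=za_m/w_m(z).
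\]

We use two special families of policies.
The \emph{padding policy} with rate $\gamma$ shows a warning after every detection, and with probability $\gamma$ when there is no detection.
The \emph{display policy} $\beta\in[0,1]$ of~\cite{gb} shows a warning with probability $\beta$ after a detection, and is silent otherwise.
For the display policy, the probability of a warning and the signaled and unsignaled posteriors satisfy
\begin{equation}
Q_\beta(z)=\beta\big(tz+f(1-z)\big),\qquad
\qs(z)=\frac{tz}{Q_1(z)},\qquad
\odds(\qu(\beta,z))=\lambda(\beta)\odds(z),
\label{eq:display}
\end{equation}
where $\lambda(\beta):=(1-\beta t)/(1-\beta f)$.
The function $\lambda$ is continuous and strictly decreasing, with $\lambda(0)=1$.

\subsection{Signaling Equilibrium}
Let $D_m$ be the total reckless mass when message $m$ is sent.
A \emph{signaling equilibrium} consists of an accident probability $z\in(0,1)$ and a behavior profile in which non-V2V drivers best respond to $z$, V2V drivers best respond to $q_m(z)$, and $z$ is consistent with this behavior.
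We consider both the \emph{habit} equation of~\cite{gb} and the \emph{realized-mass} equation of~\cite{lbp}:
\begin{align}
z&=p\Big(\sum_m w_m(z)D_m\Big), \tag{H}\label{eq:H}\\
z&=\sum_m w_m(z)\,p(D_m). \tag{R}\label{eq:R}
\end{align}
They agree when $p$ is affine.
Under \eqref{eq:H} only average behavior matters, so nothing would change if each car drew its message privately.

If every indifferent driver is careful, the reckless mass after $m$ is
\[
D_m^-(z)=(1-y)\big(1-F(z)\big)+y\big(1-F(q_m(z))\big).
\]
If every indifferent driver is reckless, it is $D_m^+(z)$, given by the same formula with left limits of $F$.
Let $d_\pi^\pm(z)=\sum_m w_m(z)D_m^\pm(z)$, and let $\Phi_\pi^\pm(z)$ be the right side of the chosen consistency equation at $D_m=D_m^\pm(z)$.

\begin{proposition}
\label{prop:eq}
Under either equation, every policy $\pi$ has an equilibrium, and all its equilibria have the same accident probability $P(\pi)$.
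For $z\in(0,1)$,
\begin{equation}
P(\pi)\le z\iff\Phi_\pi^-(z)\le z,\qquad P(\pi)\ge z\iff\Phi_\pi^+(z)\ge z.
\label{eq:test}
\end{equation}
\end{proposition}

The proof is in the Appendix.
Since $d_\pi^\pm$ does not depend on $p$, we obtain a way to construct examples.

\begin{lemma}
\label{lem:sep}
Assume \eqref{eq:H}.
Let $\pi$ be a policy, let $L$ be a nonempty set of display probabilities, and let $0<z<z'<1$.
Suppose that $d_\pi^-(z)<d_0:=\inf_{\beta\in L}d_\beta^+(z')$.
Then there is an accident curve with $p(d_\pi^-(z))=z$ and $p(d_0)=z'$.
For any such curve, $P(\pi)=z$ and $P(\beta)\ge z'$ for all $\beta\in L$.
\end{lemma}

\begin{proof}
A piecewise linear curve can take these values.
It gives $\Phi_\pi^-(z)=z\le\Phi_\pi^+(z)$ and $\Phi_\beta^+(z')\ge z'$, as does any other curve with these values.
Now apply \eqref{eq:test}.
\end{proof}

When drivers best respond to an accident probability $z$, their average cost is
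\begin{equation}
S_\pi(z)=\mathbb{E}_r\Big[(1-y)\min\{rz,\,1-z\}+y\sum_m\min\{rza_m,\,(1-z)b_m\}\Big].
\label{eq:S}
\end{equation}
The equilibrium \emph{social cost} is $S(\pi):=S_\pi(P(\pi))$.
A driver who sees every detection can simulate any policy, so by Blackwell's argument~\cite{blackwell}, full disclosure ($\beta=1$) satisfies
\begin{equation}
S_1(z)\le S_\pi(z)\quad\text{for all $\pi$ and $z$.}
\label{eq:blackwell}
\end{equation}

\subsection{Research Objectives}
Our first objective is to find the suprema of $\inf_\beta P(\beta)/P(\pi)$ and $\inf_\beta S(\beta)/S(\pi)$ over roads and policies.
Our second is to find how much $S(\beta)$ can grow with $\beta$.
Finally, we say that a population has the \emph{endpoint property} if, on every road,
\[
\min\{P(0),P(1)\}\le P(\beta)\quad\text{for all }\beta\in[0,1].
\]
Theorem~III.3 of~\cite{gb} says that identical drivers have this property under \eqref{eq:H}.
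We ask which other populations have it, and what can be guaranteed for the rest.

\section{Our Contributions}

\subsection{The Gain from Unrestricted Information Design}
For $r>0$, define the increasing function
\[
\rho(r):=\frac{r+2+\sqrt{r^2+4r}}{2}.
\]
The number $\rho=\rho(r)$ lies in $(r+1,r+2)$ and satisfies
\begin{equation}
(\rho-1)^2=r\rho,\qquad \rho-1-r=1-1/\rho.
\label{eq:rho}
\end{equation}

\begin{theorem}
\label{thm:rho}
Assume \eqref{eq:H}.
For every population, road, and policy $\pi$,
\[
P(1)\le\rho(r_+)P(\pi)\quad\text{and}\quad S(1)\le\rho(r_+)S(\pi).
\]
For identical drivers with any cost $r>1$ and any $y\in(0,1]$, neither constant can be lowered, even if $\beta=1$ is replaced by the best display probability.
A single family of roads and padding policies approaches both constants.
\end{theorem}

Thus the restriction to display policies can cost a factor of more than $r+1$ in both objectives at once, but it never costs a factor of $r+2$.
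The proof has three steps:
\begin{itemize}
\item Lemma~\ref{lem:key} shows that full disclosure produces at least as much caution as any policy, once accidents are more than $\rho$ times as likely.
\item Lemma~\ref{lem:construct} constructs the matching examples.
\item A reflection of the model bounds the probability of \emph{no} accident, which yields the bound on social cost.
\end{itemize}

\begin{lemma}
\label{lem:key}
Let $r>0$, $\tau=1/(1+r)$, $\rho=\rho(r)$, and $0<\rho z<z'<1$.
Let $c$ be the probability that a policy $\pi$ induces a posterior of at least $\tau$ when the accident probability is $z$.
Let $c'$ be the probability that full disclosure induces a posterior greater than $\tau$ when the accident probability is $z'$.
Then $c\le c'$.
\end{lemma}

\begin{proof}
Write $\lambda=\lambda(1)$ and $x=\qu(1,z)=\lambda z/(1-z+\lambda z)$.
Every posterior under $\pi$ is a weighted average of $x$ and $\qs(z)$.
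If $\qs(z)<\tau$, then $c=0$.
We may therefore assume $\qs(z)\ge\tau$.
Then $\qs(z')>\tau$, because $\qs$ is either strictly increasing or identically $1$.

If $r\lambda z'>1-z'$, both posteriors at $z'$ exceed $\tau$, and $c'=1$.
So assume $r\lambda z'\le1-z'$, which implies $x<\tau$.
We have
\[
c'=Q_1(z')=1-(1-f)(1-z'+\lambda z')\ge(1-\lambda)z'\ge(1-\lambda)\rho z.
\]
The posterior under $\pi$ has mean $z$ and is at least $x$, so Markov's inequality gives
\[
c\le\frac{z-x}{\tau-x}=(1-\lambda)z\,\frac{(1+r)(1-z)}{1-z-r\lambda z}.
\]
It suffices to show that the last fraction is at most $\rho$.
With $M=r\lambda\rho z$, this is equivalent by \eqref{eq:rho} to $M\le(1-1/\rho)(1-z)$.
Since $\lambda\le1$, we have $M\le(\rho-1)^2z$.
We also have $M\le r\lambda z'\le1-z'\le1-\rho z$.
Averaging these bounds with weights $1/\rho$ and $1-1/\rho$ gives
\[
M\le(1-1/\rho)\big((\rho-1)z+1-\rho z\big)=(1-1/\rho)(1-z),
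\]
as required.
\end{proof}

\begin{lemma}
\label{lem:construct}
Assume \eqref{eq:H}, and let drivers be identical with cost $r>0$.
For every $y\in(0,1]$ and $\varepsilon>0$, there are a road with $f=0$ and a padding policy $\pi$ such that $S(\pi)>0$ and, for all $\beta\in[0,1]$,
\[
P(\beta)\ge(\rho(r)-\varepsilon)P(\pi),\qquad S(\beta)\ge(\rho(r)-\varepsilon)S(\pi).
\]
\end{lemma}

\begin{proof}
For $z\in(0,\tau)$, let $\pi$ be the padding policy with rate
\begin{equation}
\gamma=\frac{rtz}{1-z-r(1-t)z}\in(0,1).
\label{eq:gamma}
\end{equation}
Then $rz(t+\gamma(1-t))=(1-z)\gamma$, so at accident probability $z$ a warning induces the posterior $\tau$.
The probability of a warning is
\begin{equation}
c=\frac{(1+r)\,t\,z(1-z)}{1-z-r(1-t)z}.
\label{eq:c}
\end{equation}
Drivers who see no warning are reckless, so $d_\pi^-(z)=1-yc$.
For display policies, $d_\beta^+(\tau)=1-y\beta t\tau\ge1-yt\tau$.

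As $t\to0$, the ratio $c/t$ tends to $z(1-z)/(\tau-z)$.
This expression is strictly increasing in $z$, and by \eqref{eq:rho} it equals $\tau$ at $z=\tau/\rho(r)$.
Fix $z\in(\tau/\rho(r),\tau)$.
For all small $t$ we then have $c>t\tau$, so Lemma~\ref{lem:sep} applies with $z'=\tau$ and $L=[0,1]$.
Choose the curve so that also $p(1)\le\tau+t$.
Then $P(\pi)=z$ and $\tau\le P(\beta)\le\tau+t$ for every $\beta$.

Under $\pi$, recklessness is always a best response, so $S(\pi)=rz$.
By \eqref{eq:blackwell} and $r\tau=1-\tau$,
\[
S(\beta)\ge\min\{r(1-t)P(\beta),\,1-P(\beta)\}\ge r\tau-t.
\]
Both ratios are thus at least $(\tau-t/r)/z$.
Take $z$ close to $\tau/\rho(r)$, and then take $t$ small.
\end{proof}

The \emph{reflection} of a game exchanges accident with no accident, detection with no detection, and care with recklessness.
After each driver's costs are divided by her $r$, the result is a game of the same form, with
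\[
r\mapsto1/r,\qquad (t,f)\mapsto(1-f,\,1-t),\qquad p(d)\mapsto1-p(1-d).
\]
An equilibrium with accident probability $z$ becomes one with accident probability $1-z$.
After the two messages are renamed, full disclosure becomes full disclosure, and the padding policy with rate $\gamma$ becomes the display policy $\beta=1-\gamma$.

\subsubsection*{Proof of Theorem~\ref{thm:rho}}
Let $z=P(\pi)$ and $z'=P(1)$, and suppose that $z'>\rho(r_+)z$.
By Lemma~\ref{lem:key}, every V2V driver is at least as likely to be careful in the equilibrium of full disclosure as in the equilibrium of $\pi$.
The same holds for non-V2V drivers, since $z'>z$.
Then \eqref{eq:H} gives $z'\le z$, a contradiction.
Hence $z'\le\rho(r_+)z$.

This argument works for any positive costs.
Applying it to the reflected game gives
\begin{equation}
1-z'\le\rho(1/r_-)(1-z).
\label{eq:mirror}
\end{equation}
By \eqref{eq:blackwell} and a term-by-term comparison in \eqref{eq:S},
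\begin{equation}
S(1)\le S_\pi(z')\le\max\Big\{\frac{z'}{z},\,\frac{1-z'}{1-z}\Big\}S(\pi).
\label{eq:scale}
\end{equation}
Since $1/r_-<r_+$, the maximum is at most $\rho(r_+)$.
Lemma~\ref{lem:construct} proves sharpness.
\hfill\QED

A weak detector is needed only for the exact constant.
For any $t$, \eqref{eq:c} gives $c>t\tau$ whenever $z>\tau^2$, so the gain in accident probability can still approach $1+r$.
The shape of the accident curve matters more.

\begin{proposition}
\label{prop:two}
Assume \eqref{eq:R}, or assume \eqref{eq:H} with $p$ concave.
For every population and policy $\pi$, we have $P(0)\le2P(\pi)$.
For every $r>1$, there is an example with identical drivers and linear $p$ in which $\min_\beta P(\beta)=\frac{2r+1}{r+1}P(\pi)$.
Hence the constant $2$ cannot be lowered uniformly in $r$.
\end{proposition}

\begin{proof}
Let $z=P(\pi)$ and $Z=P(0)$, and assume $z<Z$.
In an equilibrium of $\pi$ we have $z\ge\sum_m w_m(z)p(D_m)$, either by \eqref{eq:R} or by Jensen's inequality.
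If $q_m(z)<Z$, every driver with threshold at least $Z$ is reckless after $m$.
For such messages, $p(D_m)\ge\Phi_0^+(Z)\ge Z$.
By Markov's inequality they have total probability at least $1-z/Z$, so $z\ge Z-z$.

For the example, let $y=t=1$, $f=0$, and $p(d)=d/r$.
Then $\Phi_\beta^+(\tau)=(1-\beta\tau)/r\ge\tau$ and $\Phi_0^-(\tau)=0$, so $\min_\beta P(\beta)=\tau$.
Now use the policy \eqref{eq:gamma} with $z=1/(2r+1)$.
It has $c=(1+r)z$ and $p(1-c)=z$, so $P(\pi)=z$.
\end{proof}

\begin{example}
The paradox in Figure~2 of~\cite{gb} has $p(d)=0.3d+0.1$, $y=0.9$, $t=0.72$, $f=0.09$, and $r=3$.
The best display policy is silence, with $P(0)=0.25$.
Under the padding policy with $\gamma=0.65$, it is an equilibrium for exactly the warned drivers to be careful.
The accident probability solves $z=0.13+0.0945(0.91-0.63z)$, so $z\approx0.204$.
On this road V2V technology can reduce accidents by $18\%$, although no display policy reduces them at all.
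\end{example}

\subsection{The Size of the Social Cost Paradox}
Reflection turns the benefit of adding warnings into a benefit of withholding them.
This determines how large the paradox of~\cite[Proposition~III.8]{gb} can be.

\begin{theorem}
\label{thm:cost}
Let drivers be identical with cost $r>1$.
\begin{enumerate}
\item[(a)] Under either equation, $S(\pi)\le S(0)$ for every policy $\pi$.
\item[(b)] Under \eqref{eq:H}, $S(\beta')\le\rho(1/r)S(\beta)$ whenever $\beta<\beta'$.
This constant is sharp for every $r$ and $y$.
\end{enumerate}
\end{theorem}

As $r$ decreases to $1$, the constant in (b) increases to $(3+\sqrt5)/2\approx2.618$.
By comparison, the increase in~\cite[Example~III.6]{gb} is about $0.2\%$.

Part (a) says that the paradox never occurs relative to silence.
This corrects Example~III.7 in the arXiv text of~\cite{gb}, which reports $S(1)\approx0.6257$ against $S(0)=0.6$.
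There, $r=20$ and $p(1)=0.03$, so a driver who is always reckless pays at most $0.6$.
Recomputing the example gives $P(1)\approx0.02754$ and $S(1)\approx0.545$.

We need a comparison between display policies.
Let
\begin{equation}
C_\beta(z):=Q_\beta(z)F(\qs(z))+\big(1-Q_\beta(z)\big)F(\qu(\beta,z))
\label{eq:C}
\end{equation}
be the expected careful share of V2V drivers when indifferent drivers are careful.
Then $d_\beta^-(z)=1-(1-y)F(z)-yC_\beta(z)$.

\begin{lemma}
\label{lem:compare}
Assume \eqref{eq:H}, with any population.
Let $\beta\le\beta'$ and $z=P(\beta)\le z'<1$.
If $\lambda(\beta)\odds(z)<1/r_+$, or if $\lambda(\beta)\odds(z)\le\lambda(\beta')\odds(z')$, then $P(\beta')\le z'$.
\end{lemma}

\begin{proof}
Pass from $(\beta,z)$ to $(\beta',z')$.
By \eqref{eq:display}, neither $Q$ nor $F(\qs)$ decreases.
Nor does $F(\qu)$: under the first hypothesis it starts at $0$, and under the second $\qu$ does not decrease.
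Since $F(\qs)\ge F(\qu)$, it follows that $C_{\beta'}(z')\ge C_\beta(z)$.
Hence $\Phi_{\beta'}^-(z')\le\Phi_\beta^-(z)\le z\le z'$, and \eqref{eq:test} applies.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:cost}}
For (a), let $v(z)=\min\{rz,1-z\}$.
Drivers may ignore their messages, so $S(\pi)\le v(P(\pi))$, and $P(\pi)\in[p(0),p(1)]$.
By \eqref{eq:test}, $P(0)$ is the point of this interval nearest to $\tau$.
That point maximizes $v$ on the interval, and $S(0)=v(P(0))$.

For (b), replacing $(t,f)$ by $(\beta't,\beta'f)$ and $\beta$ by $\beta/\beta'$ lets us assume $\beta'=1$.
Let $z=P(\beta)$.
If $P(1)\le z$, the bound follows from \eqref{eq:mirror} and \eqref{eq:scale}.
If $P(1)>z$, Lemma~\ref{lem:compare} with $z'=z$ shows that $\lambda(\beta)\odds(z)\ge1/r$.
Care is then a best response for every driver under $\beta$, so $S(\beta)=1-z>1-P(1)\ge S(1)$.

For sharpness, apply Lemma~\ref{lem:construct} with cost $1/r$ and reflect the game.
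The drivers now have cost $r$, the padding policy becomes a display policy $\beta<1$, and ratios of social costs are unchanged.
Thus $S(\beta)>0$ and $S(1)\ge(\rho(1/r)-\varepsilon)S(\beta)$.
\hfill\QED

\subsection{The All-or-Nothing Rule for Heterogeneous Drivers}
A population is \emph{unimodal} if, for some $m$, the function $F$ is convex on $[0,m)$ and concave on $[m,1]$.
Equivalently, apart from a possible atom at $m$, the thresholds have a density that is nondecreasing before $m$ and nonincreasing after it.
Identical drivers are a special case.

\begin{theorem}
\label{thm:unimodal}
\begin{enumerate}
\item[(a)] Under \eqref{eq:H}, every unimodal population has the endpoint property.
If $F$ is continuous or has finite support, the converse also holds, and the counterexample can be taken to have affine $p$ and any prescribed $y$.
\item[(b)] Under \eqref{eq:R}, a population has the endpoint property if and only if its drivers are identical.
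\end{enumerate}
\end{theorem}

Part (b) extends~\cite[Lemma~8]{lbp} to detectors with false positives, and shows that it extends to no other population.
For arbitrary $F$, the exact condition under \eqref{eq:H} is given in Lemma~\ref{lem:valley}.

To see why the rule can fail, consider a cautious group and a bold group.
Raising $\beta$ warns the bold group more often, but also makes silence more reassuring.
The administrator may want to stop just before the cautious group relaxes.
One might hope to catch this point by testing a few interior values of $\beta$ along with $0$ and $1$.
The next theorem gives the exact value of doing so.

\begin{theorem}
\label{thm:list}
Assume \eqref{eq:H}.
Let $k\ge2$ be an integer, let $\kappa\ge1$, and let $K=\kappa^{1/(k-1)}$.
\begin{enumerate}
\item[(a)] For each detector $(t,f)$ there is a set $L$ of at most $k$ display probabilities such that
\[
\min_{\beta\in L}P(\beta)\le K\inf_{\beta\in[0,1]}P(\beta)
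\]
for every $y$, every $p$, and every population with $r_+\le\kappa r_-$.
\item[(b)] Let $\kappa>1$, $\varepsilon>0$, $y=t=1$, and $f=1/\kappa$, and let $r$ be sufficiently large.
For every nonempty set $L$ of at most $k$ display probabilities, there are an accident curve, a population with at most two costs in $[r,\kappa r]$, and a display probability $\beta^*$ such that
\[
\min_{\beta\in L}P(\beta)\ge(K-\varepsilon)P(\beta^*).
\]
\end{enumerate}
\end{theorem}

For $k=2$ the list in (a) is $\{0,1\}$, so the case $\kappa=1$ is the rule of~\cite{gb}.
For any $\kappa>1$, no finite list chosen without knowledge of $F$ and $p$ is sure to contain an optimum.

\section{Proofs of Theorems~\ref{thm:unimodal} and~\ref{thm:list}}
Write $\sigma(u,v)=(F(v)-F(u))/(v-u)$ for $u<v$.
A \emph{valley} of $F$ is a quadruple $0\le a<b<c<w\le1$ such that
\[
\sigma(b,w)<\min\{\sigma(a,w),\,\sigma(c,w)\}.
\]

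\begin{lemma}
\label{lem:valley}
Under \eqref{eq:H}, a population has the endpoint property if and only if $F$ has no valley.
If there is a valley, the property fails on a road with affine $p$ and any prescribed $y$.
\end{lemma}

\begin{proof}
Fix $z$, and write $w=\qs(z)>z$ and $x_\beta=\qu(\beta,z)$.
The posterior $x_\beta$ is continuous and strictly decreasing in $\beta$, with $x_0=z$.
Posteriors average to $z$, so $1-Q_\beta(z)=(w-z)/(w-x_\beta)$.
Hence \eqref{eq:C} becomes
\begin{equation}
C_\beta(z)=F(w)-(w-z)\,\sigma(x_\beta,w).
\label{eq:secant}
\end{equation}

Suppose there is no valley, and take $\beta\in(0,1)$ and $z=P(\beta)$.
Since $(x_1,x_\beta,x_0,w)$ is not a valley, \eqref{eq:secant} gives $C_e(z)\ge C_\beta(z)$ for some $e\in\{0,1\}$.
Thus $\Phi_e^-(z)\le\Phi_\beta^-(z)\le z$, and $P(e)\le P(\beta)$.

Conversely, let $(a,b,c,w)$ be a valley, and set
\[
t=\frac{c-a}{w-a}\cdot\frac{w}{c},\qquad f=\frac{c-a}{w-a}\cdot\frac{1-w}{1-c}.
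\]
Then $0\le f<t\le1$, and at $z=c$ we have $\qs(c)=w$ and $x_1=a$.
Choose $\beta\in(0,1)$ with $x_\beta=b$.
By \eqref{eq:secant}, the mass $d^*:=d_\beta^-(c)$ is smaller than both $d_0^-(c)$ and $d_1^-(c)$.
The curve $p(d)=c+c(1-c)(d-d^*)$ takes values in $[0,1]$, and \eqref{eq:test} gives $P(\beta)\le c<\min\{P(0),P(1)\}$.
\end{proof}

\begin{lemma}
\label{lem:shape}
A unimodal $F$ has no valley.
If $F$ is not unimodal, and is continuous or has finite support, then it has a valley.
\end{lemma}

\begin{proof}
Suppose $F$ is unimodal and has a valley.
Consider the signed measure $dF-\sigma(b,w)\,dx$.
It gives $(b,w]$ mass zero, and gives $(a,w]$ and $(c,w]$ positive mass.
Hence $(a,b]$ and $(c,w]$ have positive mass, while $(b,c]$ has negative mass.
By unimodality, the measure is nonnegative on some interval $J$ containing the mode and nonpositive outside $J$.
So $J$ meets both $(a,b]$ and $(c,w]$.
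It therefore contains $(b,c]$, a contradiction.

Next, suppose $F$ has finite support and is not unimodal, so that it has at least two atoms.
Let $b<w$ be consecutive atoms.
Any $c\in(b,w)$ and any $a<b$ sufficiently close to $b$ give a valley.

Finally, suppose $F$ is continuous and not unimodal.
Let $m$ be the largest number such that $F$ is convex on $[0,m]$.
Then $F$ is not concave on $[m,1]$, so by continuity there are $m<u_4<u_5<u_6$ with $\sigma(u_4,u_5)<\sigma(u_5,u_6)$.
Since $F$ is not convex on $[0,u_4]$, there are $u_1<u_2<u_3\le u_4$ with $\sigma(u_1,u_2)>\sigma(u_2,u_3)$.

Let $\sigma_0\ge0$ be the infimum of the secant slopes within $[u_2,u_5]$.
It is smaller than both $\sigma(u_1,u_2)$ and $\sigma(u_5,u_6)$.
For small $\delta>0$, the function $g(x)=F(x)-(\sigma_0+\delta)x$ therefore satisfies
\[
g(u_2)-g(u_1)>\delta,\qquad g(u_6)-g(u_5)>\delta.
\]
By the definition of $\sigma_0$, the function $g$ never drops by more than $\delta$ within $[u_2,u_5]$, and this interval contains points $b<c$ with $g(b)>g(c)$.
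It follows that $g(u_1)<g(b)<g(u_6)$.
By continuity, some $w\in(c,u_6)$ has $g(w)=g(b)$.
Then $\sigma(b,w)=\sigma_0+\delta$, while $\sigma(u_1,w)$ and $\sigma(c,w)$ are larger.
So $(u_1,b,c,w)$ is a valley.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:unimodal}}
Part (a) follows from Lemmas~\ref{lem:valley} and~\ref{lem:shape}.

For (b), first let the drivers be identical, so that $F$ takes only the values $0$ and $1$.
With $n=(1-y)(1-F(z))$, equation \eqref{eq:R} gives
\[
\Phi_\beta^-(z)=C_\beta(z)\,p(n)+\big(1-C_\beta(z)\big)\,p(n+y).
\]
This is decreasing in $C_\beta(z)$.
Since $F$ has no valley, the argument following \eqref{eq:secant} proves the endpoint property.

Now suppose the drivers are not identical.
By right-continuity there are $b<c$ with $0<F(b)\le F(c)<1$.
All thresholds lie in $(0,1/2)$, so $0<b<c<1/2$.
Let $y=t=1$ and $f=0$.
Since $c<c(1-b)/(1-c)<1$, there is an accident curve with
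\[
p(0)=0,\qquad p(1-F(c))>c,\qquad p(1-F(b))=\frac{c(1-b)}{1-c},\qquad p(1)=1.
\]
Choose $\beta$ with $\qu(\beta,c)=b$.
At accident probability $c$, silence then has probability $(1-c)/(1-b)$, so $\Phi_\beta^-(c)=c$.
In contrast, $\Phi_0^-(c)=p(1-F(c))>c$ and $\Phi_1^-(c)=1-c>c$.
By \eqref{eq:test}, $P(\beta)\le c<\min\{P(0),P(1)\}$.
\hfill\QED

The remaining proof follows a familiar pattern from Lipschitz optimization: an evenly spaced grid gives the upper bound, and an optimum hidden in a gap gives the lower bound.
Here the spacing is measured in $\log\lambda(\beta)$.

\subsubsection*{Proof of Theorem~\ref{thm:list}(a)}
For $0\le j\le k-2$, define $\beta_j$ by $\lambda(\beta_j)=\max\{K^{-j},\lambda(1)\}$, so that $\beta_0=0$.
Let $L=\{\beta_0,\dots,\beta_{k-2},1\}$.
Take any $\beta$, let $z=P(\beta)$, and define $z'$ by $\odds(z')=K\odds(z)$.
Then $z\le z'\le Kz$, so it suffices to find an element of $L$ with accident probability at most $z'$.
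\begin{itemize}
\item If $\lambda(\beta)\odds(z)<1/r_+$, Lemma~\ref{lem:compare} gives $P(1)\le z'$.
\item If $\lambda(\beta)\ge K^{-(k-2)}$, take the least $j\ge0$ with $K^{-j}\le\lambda(\beta)$.
Then $\beta_j\ge\beta$ and $\lambda(\beta)\le K\lambda(\beta_j)$, so Lemma~\ref{lem:compare} gives $P(\beta_j)\le z'$.
\item If neither holds, then $\odds(z')>K^{k-1}/r_+\ge1/r_-$.
Hence $\Phi_0^-(z')=p(0)\le z\le z'$, and $P(0)\le z'$.
\hfill\QED
\end{itemize}

\subsubsection*{Proof of Theorem~\ref{thm:list}(b)}
Fix $K'\in(1,K)$, and set $\delta=(1-K'/K)/\kappa^2$.
Take $r$ large enough that $\kappa/r<f(1-f)\delta$, which also gives $\kappa/r<1/2$.
On this road, $\lambda(\beta)=(1-\beta)/(1-\beta f)$ maps $[0,1]$ onto $[0,1]$, and $|\lambda'|\le1/(1-f)$.
Consequently, for any $z$ and any $z'\le\kappa/r$,
\begin{equation}
\lambda(\beta)-\lambda(\beta^*)\ge\delta\quad\Longrightarrow\quad Q_\beta(z')\le\beta f+z'<\beta^*f\le Q_{\beta^*}(z).
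\label{eq:gap}
\end{equation}
For such $z'$ and every $\beta$, we also have
\begin{equation}
1-Q_\beta(z')\ge(1-f)(1-z')>\mu:=(1-f)/2.
\label{eq:silent}
\end{equation}

We will find a population, a display probability $\beta^*$, and numbers $z<z'\le\kappa/r$ with $\odds(z')=K'\odds(z)$, such that
\begin{equation}
d_{\beta^*}^-(z)<d_\beta^+(z')\quad\text{for all }\beta\in L.
\label{eq:goal}
\end{equation}
Since $L$ is finite, Lemma~\ref{lem:sep} then supplies a curve for which
\[
\min_{\beta\in L}P(\beta)/P(\beta^*)\ge z'/z\ge K'(1-\kappa/r).
\]
This exceeds $K-\varepsilon$ when $K'$ is near $K$ and $r$ is large, and neither choice depends on $L$.
Let $\ell=\max_{\beta\in L}\lambda(\beta)$.

\emph{Case 1: $\ell\le1/K$.}
Give every driver cost $r$, and take $\beta^*=0$ and $\odds(z)=1/r$.
Then $d_0^-(z)=0$.
At $z'$, each $\beta\in L$ has unsignaled odds at most $\ell K'/r<1/r$.
Thus $d_\beta^+(z')>0$ by \eqref{eq:silent}, which proves \eqref{eq:goal}.

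In the other cases $\ell>1/K\ge1/\kappa$, and we take $\odds(z')=1/(r\ell)<\kappa/r$.
This choice has two consequences.
At $z'$, recklessness is a best response for an unsignaled driver of cost $r$ under every $\beta\in L$.
At $z$, a warning gives odds $\kappa/(r\ell K')>1/r$, so every signaled driver of cost at least $r$ is careful.

\emph{Case 2: $\ell>1/K$, and $\lambda(\beta)>\ell/\kappa$ for all $\beta\in L$.}
Give every driver cost $r$, and take $\beta^*=1$.
For $\beta\in L$ we have $\lambda(\beta)-\lambda(1)>1/\kappa^2>\delta$.
By \eqref{eq:gap},
\[
d_1^-(z)=1-Q_1(z)<1-Q_\beta(z')\le d_\beta^+(z').
\]

\emph{Case 3: $\ell>1/K$, and $\lambda(\beta)\le\ell/\kappa$ for some $\beta\in L$.}
At most $k-2$ elements of $L$ have $\lambda(\beta)\in(\ell/\kappa,\ell)$.
So one of the $k-1$ intervals $(\ell K^{-i},\ell K^{1-i})$, for $1\le i\le k-1$, contains no value $\lambda(\beta)$ with $\beta\in L$.
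Write this interval as $(\Lambda/K,\Lambda)$, where $1/\kappa<\ell K/\kappa\le\Lambda\le\ell$.
Define $\beta^*$ and $\hat r$ by
\[
\lambda(\beta^*)=\Lambda K'/K,\qquad \hat r=rK\ell/\Lambda\in[Kr,\kappa r].
\]
Give cost $r$ to a mass $\mu$ of the drivers and cost $\hat r$ to the rest.
At $(\beta^*,z)$ the unsignaled odds equal $1/\hat r$, so
\[
d_{\beta^*}^-(z)=\mu\big(1-Q_{\beta^*}(z)\big)\le\mu.
\]

Now take $\beta\in L$.
If $\lambda(\beta)\ge\Lambda$, then $\lambda(\beta)-\lambda(\beta^*)\ge\delta$, and \eqref{eq:gap} gives
\[
d_\beta^+(z')\ge\mu\big(1-Q_\beta(z')\big)>d_{\beta^*}^-(z).
\]
Otherwise $\lambda(\beta)\le\Lambda/K$, so the unsignaled odds at $z'$ are at most $1/\hat r$.
Recklessness is then a best response for all unsignaled drivers, and \eqref{eq:silent} gives $d_\beta^+(z')>\mu$.
In both cases \eqref{eq:goal} holds.
\hfill\QED

\section{Conclusion}
We have measured the limits of all-or-nothing V2V warnings.
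In the model of Gould and Brown, the sharp bound on the gain from any policy is $\rho(r)$, and the sharp bound on the gain in social cost from withholding is $\rho(1/r)$.
Their rule extends to unimodal populations, whereas under the revised consistency equation it holds on every road only for identical drivers.
It remains open to find the sharp guarantee for a list of $k$ display probabilities under the revised equation, and to determine how the constants depend on a bound on the slope of the accident curve.

\begin{appendix}
\subsection{Proof of Proposition~\ref{prop:eq}}
We omit the subscript $\pi$, and first show that
\begin{equation}
z<z'\quad\Longrightarrow\quad\Phi^+(z')\le\Phi^-(z).
\label{eq:mono}
\end{equation}
Each $q_m$ is either strictly increasing or identically $0$ or $1$, and $F$ has no atom at $0$ or $1$.
Hence $D_m^+(z')\le D_m^-(z)$.
It remains to account for the change in the weights.
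The difference $a_m-b_m$ has the sign of $q_m(z)-z$, and these differences sum to zero.
So for any nonincreasing function $h$,
\[
\sum_m\big(w_m(z')-w_m(z)\big)h(q_m(z))=(z'-z)\sum_m(a_m-b_m)\big(h(q_m(z))-h(z)\big)\le0.
\]
For fixed $z$, both $D_m^-(z)$ and $p(D_m^-(z))$ are nonincreasing functions of $q_m(z)$.
This proves \eqref{eq:mono} under both equations.

The function $\Phi^-$ is right-continuous, and its left limit is $\Phi^+$.
It tends to $p(1)>0$ as $z\to0$, and to $p(0)<1$ as $z\to1$.
Therefore $P:=\inf\{z\in(0,1):\Phi^-(z)\le z\}$ lies in $(0,1)$ and satisfies $\Phi^-(P)\le P\le\Phi^+(P)$.
At this accident probability, let a fraction $\theta$ of the indifferent drivers be reckless.
As $\theta$ runs from $0$ to $1$, the right side of the consistency equation moves continuously from $\Phi^-(P)$ to $\Phi^+(P)$.
Some $\theta$ therefore gives an equilibrium.

Finally, \eqref{eq:mono} gives $\Phi^-(z)\le\Phi^+(z)\le P<z$ for $z>P$, and $\Phi^+(z)\ge\Phi^-(z)\ge P>z$ for $z<P$.
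These inequalities prove \eqref{eq:test}.
They also prove uniqueness, since any equilibrium value $z$ satisfies $\Phi^-(z)\le z\le\Phi^+(z)$.
\hfill\QED
\end{appendix}

\end{document}
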